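# A SHORT ANALYSIS OF ACTOR-CRITIC WITH AN ETIQUETTE FOR ZERO-SUM MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the sample complexity bounds of Alacaoglu, Viano, He and Cevher for reflected natural actor-critic in tabular zero-sum Markov games. The algorithm and the assumptions are theirs. One scalar induction controls the bias and variance of all three critics, one mirror descent inequality handles both stages, and greedy exploration reduces to a change of game. We recover their $\tilde{\mathcal O}(\epsilon^{-2})$ complexity with better dependence on the problem parameters. When the policies have no lower bound, the same proof improves their $\tilde{\mathcal O}(\epsilon^{-4})$ to $\tilde{\mathcal O}(\epsilon^{-7/2})$, and to $\tilde{\mathcal O}(\epsilon^{-3})$ with a smaller offset in the critics' step sizes.

## 1 INTRODUCTION

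We consider discounted two-player zero-sum Markov games (Shapley, 1953) in which each player observes only states, rewards and its own actions. Alacaoglu et al. (2022), abbreviated AVHC, showed that a two-stage natural actor-critic (NAC) method finds a one-sided $\epsilon$-Nash equilibrium from $\tilde{\mathcal O}(\epsilon^{-2})$ samples, provided the policies stay bounded away from zero. With greedy exploration in place of this condition, they obtained $\tilde{\mathcal O}(\epsilon^{-4})$. These are their Theorems 3.2 and 3.3.

Their proof imports an error propagation theorem based on concentrability coefficients. It solves six Euclidean recursions, for the bias and the variance of three critics. It analyzes the first stage with a Lyapunov-like function and ghost iterates, and the second with the performance difference lemma. Both actor analyses are then redone for greedy exploration.

**Contributions.** We prove both theorems from one explicit bound. Our only outside tools are the basic theory of Bellman operators and textbook inequalities. There are three simplifications.

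- **One recursion for the critics.** We track the convex functions $z^2\pm z$ of each entry's error. This gives bias and variance together, with no strong monotonicity or Lipschitz estimates.
- **Two inequalities for the three loops.** A mirror descent inequality serves both stages. A comparison inequality for Bellman operators serves the second stage and the outer loop. No ghost iterates, discounted visitation distributions or concentrability coefficients appear.
- **No second analysis for exploration.** The exploring algorithm performs the same actor updates in a perturbed game, so the same lemmas apply.

We mark the main points as *insights*. The appendices contain all proofs.

## 1.1 RELATED WORKS

**Policy optimization in zero-sum Markov games.** AVHC is the closest work, and we know of no independent proof of its theorems. We keep its idea of estimating the previous value function afresh at each inner iteration. We also keep the separate accounting of bias and variance, which it takes from Lan (2021). Zhao et al. (2021) studied the two-stage scheme earlier. Zhang (2026) obtains $\tilde{\mathcal O}(\epsilon^{-4})$ for another algorithm, under the more demanding requirement of last-iterate convergence along a single trajectory.

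**Temporal difference learning.** The critic analysis of AVHC follows Bhandari et al. (2018) and Lan (2021). Lee & Kim (2022) instead propagate the mean and the correlation matrix of the error. Linear dependence on the inverse visitation probability, which is behind our improved exponent, is known for asynchronous Q-learning (Li et al., 2020). We have not seen the joint recursion of Appendix C.1 elsewhere.

**Mirror descent and dynamic programming.** Our other steps adapt known arguments.

- Lemma A.2 rests on the three-point identity (Chen & Teboulle, 1993).
- Stage 1 uses the telescoping of Malitsky & Tam (2020), the cancellation between optimistic players of Rakhlin & Sridharan (2013) and Syrgkanis et al. (2015), and the usual exponential moment bound for a maximum.
- Stage 2 is a Bellman operator form of Lan's argument. Related uses of monotonicity appear in Liu et al. (2025) and Nanda & Chen (2026).
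- Lemma 2.1 is the approximate policy iteration argument of Bertsekas & Tsitsiklis (1996). For games, see Patek (1997) and Perolat et al. (2015).
- Moving exploration into the environment is the device of Sutton & Barto (2018, Section 5.4).

| | Assumption | Complexity, up to logarithms |
|---|---|---|
| AVHC, Theorem 3.2 | 1, 2 | $\lvert S\rvert^3MH^{12}\underline\rho^{-6}\underline y^{-2}\underline p^{-2}\epsilon^{-2}$ |
| Theorem 3.2 below | 1, 2 | $\lvert S\rvert^3MH^{12}\underline\rho^{-2}\underline p^{-2}\epsilon^{-2}$ |
| AVHC, Theorem 3.3 | 1 | $\lvert S\rvert^4M^6H^{15}\underline\rho^{-2}\epsilon^{-4}$ |
| Theorem 3.3 below | 1 | $\lvert S\rvert^3M^{9/2}H^{14}\underline\rho^{-2}\epsilon^{-7/2}$ |
| Theorem 3.3 below, $n_0=2/\lambda$ | 1 | $\lvert S\rvert^3M^3H^{14}\underline\rho^{-1}\epsilon^{-3}$ |

Table 1: Sample complexity of reflected NAC, in the notation of Sections 2 and 3.

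## 2 PRELIMINARIES

**Notation.** The game has a finite state set $S$, finite action sets $A,B$, transitions $P$, rewards $|r(s,a,b)|\le1$ and discount $\gamma\in[0,1)$. The minimizing player uses a policy $x$ and the maximizing player a policy $y$. We write $x^s=x(\cdot|s)$, and $V^{x,y}$ for the expected discounted reward. Put
$$H=\frac1{1-\gamma},\qquad M=|A|\vee|B|,$$
so that $1+\gamma H=H$. We exclude the trivial case $M=1$. Vector inequalities are entrywise, and a scalar added to a vector is added to each entry.

For $v\in\mathbb R^S$, let $Q_v^s$ be the matrix with entries $r(s,a,b)+\gamma\sum_{s'}P(s'|s,a,b)v(s')$. If $\|v\|_\infty\le H$, these entries lie in $[-H,H]$. Omitting transposes, define
$$\mathcal T_{x,y}v(s)=x^sQ_v^sy^s,\qquad \mathcal T_xv=\max_y\mathcal T_{x,y}v,\qquad \mathcal Tv=\min_x\mathcal T_xv .$$
Each of these operators $F$ preserves order and satisfies $F(v+c)=Fv+\gamma c$ for scalars $c$. Each is therefore a $\gamma$-contraction in $\|\cdot\|_\infty$.

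**Nash equilibrium.** We use the following classical facts (Shapley, 1953). The fixed points of the three operators are, respectively,
$$V^{x,y},\qquad V^x:=\max_yV^{x,y},\qquad V^\star=\min_xV^x .$$
Their entries lie in $[-H,H]$. Every $x$ has a deterministic best response $y^*$ with $V^{x,y^*}=V^x$. AVHC bound the average of $V^x-V^\star\ge0$ over states. We bound its maximum.

**Interaction procedure.** Given an exploration parameter $\zeta\in[0,1/2]$, let $\hat x^s=(1-\zeta)x^s+\zeta/|A|$ and $\hat y^s=(1-\zeta)y^s+\zeta/|B|$. A *sample from* $(x,y)$ consists of
$$s\sim\rho^{\hat x,\hat y},\quad a\sim\hat x^s,\quad b\sim\hat y^s,\quad r=r(s,a,b),\quad s'\sim P(\cdot|s,a,b),\quad b'\sim\hat y^{s'},$$
where $\rho^{\hat x,\hat y}$ is the stationary state distribution. As in the theorems of AVHC, each sample uses fresh independent randomness.

**Assumption 1.** *Every pair from which the algorithm samples has $\rho^{\hat x,\hat y}(s)\ge\underline\rho>0$ for all $s$.*

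**Assumption 2.** *All policy iterates of the two players have entries at least $\underline x>0$ and $\underline y>0$, respectively.*

When $\zeta>0$, we drop Assumption 2 and set $\underline x=\zeta/|A|$, $\underline y=\zeta/|B|$. In both cases $\hat x\ge\underline x$ and $\hat y\ge\underline y$. Let $\underline p=\min\{\underline x,\underline y\}$.

**Error propagation.** The outer loop is governed by a deterministic inequality, proved in Appendix B.

**Lemma 2.1.** *For any policies $x,y,x'$, with $v=V^{x,y}$,*
$$\|V^{x'}-V^\star\|_\infty\le\gamma\|V^x-V^\star\|_\infty+H\big(\|\mathcal T_{x'}v-\mathcal Tv\|_\infty+\|V^x-v\|_\infty\big).$$

## 3 THE REFLECTED NAC ALGORITHM

**Critics.** A critic starts from a table $u_0$ with entries in $[-H,H]$. For $n=0,\dots,N-1$, it draws a sample from $(x,y)$ and changes one entry:
$$u_{n+1}(i)=(1-\beta_n)u_n(i)+\beta_nY,\qquad \beta_n=\frac2{\lambda(n+n_0)}.\tag{1}$$
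It returns $u_N$. The index $i$, the target $Y$ and the constant $\lambda$ are listed below. The $\theta$ critics also take a table $\hat V$ as input.

| Critic | $i$ | $Y$ | $\lambda$ | Quantity estimated, $u^\star$ |
|---|---|---|---|---|
| $V$ | $s$ | $r+\gamma u_n(s')$ | $\underline\rho/H$ | $V^{\hat x,\hat y}$ |
| $\theta^x$ | $(s,a)$ | $r+\gamma\hat V(s')$ | $\underline\rho\,\underline p$ | $Q^s_{\hat V}\hat y^s$ |
| $\theta^y$ | $(s,b)$ | $r+\gamma\hat V(s')$ | $\underline\rho\,\underline p$ | $\hat x^sQ^s_{\hat V}$ |
| $\nu$ | $(s,b)$ | $r+\gamma u_n(s',b')$ | $\underline\rho\,\underline y/H$ | $\hat x^sQ^s_{V^{\hat x,\hat y}}$ |

Each critic may use any offset with $2/\lambda\le n_0\le C/\lambda^2$, where $C$ is an absolute constant. AVHC take $n_0$ of order $\lambda^{-2}$. The lower bound says that $\beta_n\le1$, which their boundedness lemma (Lemma B.1) also needs.

---

**Algorithm 1** Reflected NAC (AVHC)

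**Require:** $\eta=1/(8H)$, policies $x^{-1},y^{-1},x_0,y_0,\bar y_0$, and tables $\theta^x_0,\theta^y_0$ with entries in $[-H,H]$.

For $k=0,\dots,K$:

- **Stage 1.** For $t=0,\dots,T-1$:
  1. Each player runs the $V$ critic on $(x^{k-1},y^{k-1})$ to get a new $\hat V$.
  2. With its $\hat V$, each player runs its $\theta$ critic on $(x_t,y_t)$, giving $\theta^x_{t+1}$ and $\theta^y_{t+1}$.
  3. Set $x^s_{t+1}\propto x^s_t\exp\big(-\eta(2\theta^x_{t+1}-\theta^x_t)(s,\cdot)\big)$ and $y^s_{t+1}\propto y^s_t\exp\big(\eta(2\theta^y_{t+1}-\theta^y_t)(s,\cdot)\big)$.

  Output $x^k=\frac1T\sum_{t=1}^Tx_t$.

- **Stage 2.** For $t=0,\dots,T-1$:
  1. Run the $\nu$ critic on $(x^k,\bar y_t)$ to get $\nu_{t+1}$.
  2. Set $\bar y^s_{t+1}\propto\bar y^s_t\exp\big(\eta\,\nu_{t+1}(s,\cdot)\big)$.

  Output $y^k=\bar y_{\hat t}$, with $\hat t$ uniform on $\{1,\dots,T\}$.

---

Fix $L\ge1$ such that all entries of $x_0,y_0,\bar y_0$ are at least $e^{-L}$. Then $L\ge\log M$, and $L=1+\log M$ works for uniform initialization. Write $V_k=V^{x^k,y^k}$.

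## 3.1 MAIN RESULT

The critics enter the bound through the single number
$$\kappa=\max_{\text{critics}}\left\{24\Big(\frac{n_0}{N+n_0}\Big)^2+\frac{16H}{\lambda(N+n_0)}\right\}.\tag{2}$$

**Theorem 3.1.** *(General bound) Suppose Assumption 1 holds, and also Assumption 2 if $\zeta=0$. Then*
$$\mathbb E\|V^{x^K}-V^\star\|_\infty\le\min\{K,H\}\,|S|H^3\Big(\frac{48L}T+14|S|MH\kappa\Big)+2H\gamma^K+8\zeta H^2.\tag{3}$$

The next two theorems follow by substitution (Appendix E). They carry the same numbers as their counterparts in AVHC. Let $\lambda_*=\min\{\underline\rho\,\underline p,\ \underline\rho\,\underline y/H\}$ be the smallest $\lambda$.

**Theorem 3.2.** *(With Assumptions 1 and 2) For $\zeta=0$,*
$$\mathbb E\|V^{x^K}-V^\star\|_\infty=\mathcal O\Big(\frac{K|S|H^3L}T+\frac{K|S|^2MH^4}{N\lambda_*^2}+H\gamma^K\Big).$$
*For $\epsilon\in(0,1]$, expected error $\epsilon$ is reached with $\tilde{\mathcal O}(|S|^3MH^{12}\underline\rho^{-2}\underline p^{-2}\epsilon^{-2})$ samples.*

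**Theorem 3.3.** *(With Assumption 1 only) For $\epsilon\in(0,1]$ and $\zeta=\epsilon/(H^2M)$,*
$$\mathbb E\|V^{x^K}-V^\star\|_\infty\le\mathcal O\Big(\frac{K|S|H^3L}T+\frac{K|S|^2M^5H^{10}}{N\underline\rho^2\epsilon^2}+H\gamma^K\Big)+\frac{8\epsilon}M .$$
*The sample complexity is $\tilde{\mathcal O}(|S|^3M^{9/2}H^{14}\underline\rho^{-2}\epsilon^{-7/2})$. If each critic uses $n_0=2/\lambda$, it is $\tilde{\mathcal O}(|S|^3M^3H^{14}\underline\rho^{-1}\epsilon^{-3})$.*

The $1/N$ terms are smaller than those of AVHC by factors of $H^3\underline\rho^{-2}$ and $|S|MH^2$, respectively. Table 1 compares the complexities.

**Remark 3.4.** *The main text and appendices of AVHC differ in a few details, which we resolve as follows.*

- *Their main displays suppress a logarithm in the first term and a prefactor of $\gamma^K$. Both appear in their Appendices F and G, and we show them.*
- *Their Theorem 3.3 omits an additive $\mathcal O(\epsilon)$ term that appears in its proof (Corollary G.20). Some such term is necessary; see Remark D.1.*
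- *We draw $b'$ from $\hat y$, as in their Algorithm 10 and Lemma G.15, where their Theorem 3.3 is proved. Their Algorithm 4 prints $y$.*
- *For the $V$ critic we always use the step size of their Lemma 3.8. Their Corollary G.20 drops its factor $1-\gamma$.*

## 3.2 CONVERGENCE ANALYSIS

**Proof outline.** Stages 1 and 2 control the two error terms in Lemma 2.1. Each needs only one property of the critics.

Let $\mathcal F_t$ be the history before inner iteration $t$ of the current stage, and let $g$ be a vector determined by $\mathcal F_t$. We call an estimate $\hat g$ of $g$ **$\kappa$-accurate** if both have entries in $[-H,H]$ and every entry of $\xi=\hat g-g$ satisfies
$$\big|\mathbb E[\xi(i)\mid\mathcal F_t]\big|\le H\kappa,\qquad \mathbb E[\xi(i)^2\mid\mathcal F_t]\le H^2\kappa.\tag{4}$$

The next two lemmas hold in any game and for any $\eta\in[\frac1{8H},\frac1{4H}]$, however the estimates are produced.

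**Lemma 3.5.** *(Stage 1) Suppose that, for all $s$ and $t$, the vectors $\theta^x_{t+1}(s,\cdot)$ and $\theta^y_{t+1}(s,\cdot)$ are $\kappa$-accurate for $Q^s_{V_{k-1}}y^s_t$ and $x^s_tQ^s_{V_{k-1}}$. Then, at every state,*
$$\mathbb E\big[\mathcal T_{x^k}V_{k-1}-\mathcal TV_{k-1}\big]\le\frac{38HL}T+11MH\kappa .$$

**Lemma 3.6.** *(Stage 2) Suppose that, for all $s$ and $t$, the vector $\nu_{t+1}(s,\cdot)$ is $\kappa$-accurate for $(x^k)^sQ^s_{v_t}$, where $v_t=V^{x^k,\bar y_t}$. Then, at every state,*
$$\mathbb E\big[V^{x^k}-V_k\big]\le\frac{10H^2L}T+3|S|MH^3\kappa .$$

> **Insight 1.** *Both stages take a softmax step along a vector plus a perturbation. The perturbation is the reflection in Stage 1 and the critic's error in Stage 2. Lemma A.2 covers both.*

**Lemma 3.7.** *(Critics) Under the hypotheses of Theorem 3.1, the accuracy conditions of Lemmas 3.5 and 3.6 hold, with each policy $x$ or $y$ in the estimated quantities replaced by $\hat x$ or $\hat y$.*

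> **Insight 2.** *In conditional mean, a TD update replaces one error by a convex combination of the current errors and zero. Any convex function vanishing at zero therefore obeys a contracting recursion, up to a noise term. The choice $z^2\pm z$ gives both parts of (4).*

For $\zeta=0$, these lemmas and Lemma 2.1 give Theorem 3.1 directly.

> **Insight 3.** *If exploration is regarded as part of the game, a player's payoff vector is the critic's vector multiplied by $1-\zeta$ and shifted by a constant. Softmax ignores the shift, and the step size absorbs the factor.*

## REFERENCES

A. Alacaoglu, L. Viano, N. He, V. Cevher. A natural actor-critic framework for zero-sum Markov games. *ICML*, PMLR 162:307–366, 2022. Our statement numbers and comparisons refer to the manuscript version, *Sample-efficient actor-critic algorithms with an etiquette for zero-sum Markov games*.

D. Bertsekas, J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

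J. Bhandari, D. Russo, R. Singal. A finite time analysis of temporal difference learning with linear function approximation. arXiv:1806.02450, 2018.

G. Chen, M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 1993.

G. Lan. Policy mirror descent for reinforcement learning: linear convergence, new sampling complexity, and generalized problem classes. arXiv:2102.00135, 2021.

D. Lee, D. W. Kim. Finite-time accuracy of temporal-difference learning under Schur-stable recursions. arXiv:2204.10479, 2022.

G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Sample complexity of asynchronous Q-learning: sharper analysis and variance reduction. *NeurIPS*, 2020.

J. Liu, W. Li, K. Wei. On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822, 2025.

Y. Malitsky, M. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.*, 2020.

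P. Nanda, Z. Chen. Natural policy gradient as doubly smoothed policy iteration: a Bellman-operator framework. arXiv:2605.10671, 2026.

S. Patek. *Stochastic Shortest Path Games: Theory and Algorithms*. PhD thesis, MIT, 1997.

J. Perolat, B. Scherrer, B. Piot, O. Pietquin. Approximate dynamic programming for two-player zero-sum Markov games. *ICML*, 2015.

A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.

L. Shapley. Stochastic games. *PNAS*, 1953.

R. Sutton, A. Barto. *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press, 2018.

V. Syrgkanis, A. Agarwal, H. Luo, R. Schapire. Fast convergence of regularized learning in games. *NeurIPS*, 2015.

Y. Zhang. Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968, 2026.

Y. Zhao, Y. Tian, J. Lee, S. Du. Provably efficient policy optimization for two-player zero-sum Markov games. arXiv:2102.08903, 2021.

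## A TWO BASIC INEQUALITIES

**Lemma A.1.** *Let $F$ be one of the Bellman operators, with fixed point $w$, and let $c\ge0$. If $Fv\le v+c$, then $w\le Fv+\gamma Hc$. If $Fv\ge v-c$, then $w\ge Fv-\gamma Hc$.*

*Proof.* In the first case, applying $F^n$ gives $F^{n+1}v-F^nv\le\gamma^nc$. Sum over $n\ge1$. The second case is symmetric. ∎

**Lemma A.2.** *Let $p$ be a positive probability vector and let $p'\propto p\exp(\eta(g+h))$. For every probability vector $q$,*
$$\langle g,q-p'\rangle+\langle h,q-p\rangle\le\frac{\mathrm{KL}(q,p)-\mathrm{KL}(q,p')}\eta+\eta\|h\|_\infty^2-\frac{\|p'-p\|_1^2}{4\eta}.$$

*Proof.* The vector $\log(p'/p)-\eta(g+h)$ is constant, so
$$\eta\langle g+h,q-p'\rangle=\mathrm{KL}(q,p)-\mathrm{KL}(q,p')-\mathrm{KL}(p',p).$$
Apply Pinsker's inequality $\mathrm{KL}(p',p)\ge\frac12\|p'-p\|_1^2$ and divide by $\eta$. Then add $\langle h,p'-p\rangle\le\eta\|h\|_\infty^2+\frac1{4\eta}\|p'-p\|_1^2$. ∎

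## B ERROR PROPAGATION

*Proof of Lemma 2.1.* Let $e=\|V^x-v\|_\infty$ and $c=e+\|\mathcal T_{x'}v-\mathcal Tv\|_\infty$. Since $v\le V^x\le v+e$ and $\mathcal TV^x\le\mathcal T_xV^x=V^x$,
$$\mathcal T_{x'}V^x\le\mathcal T_{x'}v+e\le\mathcal Tv+c\le\mathcal TV^x+c\le V^x+c .$$
Lemma A.1 now gives $V^{x'}\le\mathcal T_{x'}V^x+\gamma Hc\le\mathcal TV^x+Hc$. Subtract $V^\star=\mathcal TV^\star$, and use $V^{x'}\ge V^\star$ and the contraction property of $\mathcal T$. ∎

## C PROOFS FOR REFLECTED NAC

### C.1 THE CRITICS

*Proof of Lemma 3.7.* Fix one run of (1) and condition on everything before it. Since $\beta_n\le1$ and $1+\gamma H=H$, all tables and targets stay in $[-H,H]$. Let $e_n=(u_n-u^\star)/H$, and let $d_i$ be the probability that a sample selects entry $i$.

Put $\gamma'=\gamma$ for the $V$ and $\nu$ critics, and $\gamma'=0$ for the $\theta$ critics. In every case $(1-\gamma')d_i\ge\lambda$. By the definition of $u^\star$ and the Bellman equation, there is a fixed stochastic matrix $\Pi$ with
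$$\mathbb E[Y\mid\text{past},\ i\text{ selected}]=u^\star(i)+\gamma'H\sum_j\Pi_{ij}e_n(j).$$
Under this conditioning, $e_{n+1}(i)$ has variance at most $\beta_n^2$ and mean
$$(1-\beta_n)e_n(i)+\beta_n\gamma'\sum_j\Pi_{ij}e_n(j)+\beta_n(1-\gamma')\cdot0 .$$

Let $\varphi(z)=z^2+z$ or $\varphi(z)=z^2-z$. This function is convex, vanishes at $0$, and satisfies $\mathbb E\varphi(Z)=\varphi(\mathbb EZ)+\operatorname{Var}Z$. Entry $i$ is unchanged when it is not selected, so Jensen's inequality gives
$$\mathbb E\varphi(e_{n+1}(i))\le(1-d_i\beta_n)\,\mathbb E\varphi(e_n(i))+d_i\beta_n\gamma'\sum_j\Pi_{ij}\,\mathbb E\varphi(e_n(j))+d_i\beta_n^2 .\tag{5}$$

We show by induction that
$$\max_i\mathbb E\varphi(e_n(i))\le m_n:=6\Big(\frac{n_0}{n+n_0}\Big)^2+2H\beta_n .$$
This holds for $n=0$ because $|e_0(i)|\le2$. Assume it for $n$. Put $\ell=n+n_0$ and $\alpha=(1-\gamma')d_i\beta_n$, so that $\alpha\ge2/\ell$. The right side of (5) is at most $(1-\alpha)m_n+\alpha H\beta_n$. This decreases in $\alpha$, since $m_n\ge H\beta_n$. It is therefore at most its value at $\alpha=2/\ell$, which is
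$$\Big(1-\frac2\ell\Big)\frac{6n_0^2}{\ell^2}+\Big(1-\frac1\ell\Big)2H\beta_n\le m_{n+1}.$$
The last step uses $1-\frac2\ell\le(\frac\ell{\ell+1})^2$ and $1-\frac1\ell\le\frac\ell{\ell+1}$. This completes the induction.

Taking both signs in $\varphi$, we obtain
$$\mathbb E\,e_N(i)^2+|\mathbb E\,e_N(i)|\le m_N\le\kappa/4.\tag{6}$$
This proves the claim for $\nu$.

For $\theta$, let $v=V^{\hat x^{k-1},\hat y^{k-1}}$. The error of an entry is the sum of two terms. The first is the error of the $\theta$ run relative to its own $u^\star$. The second is $\gamma$ times an average of the entries of $\hat V-v$, with weights determined by $\mathcal F_t$. Both runs take place after $\mathcal F_t$. By (6) and Jensen's inequality, each term has conditional mean at most $H\kappa/4$ in absolute value and conditional second moment at most $H^2\kappa/4$. Their sum satisfies (4). ∎

### C.2 STAGE 1

*Proof of Lemma 3.5.* Fix a state, drop its superscript, and let $Q=Q^s_{V_{k-1}}$. We treat the players together by letting $(p_t,g_t,\hat g_t)$ be either
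$$\big(x_t,\,-Qy_t,\,-\theta^x_{t+1}(s,\cdot)\big)\qquad\text{or}\qquad\big(y_t,\,x_tQ,\,\theta^y_{t+1}(s,\cdot)\big).$$
Set $\xi_t=\hat g_t-g_t$ and $h_t=\hat g_t-\hat g_{t-1}$. Then $p_{t+1}\propto p_t\exp(\eta(\hat g_t+h_t))$. Unmarked sums below run over $t=0,\dots,T-1$.

Apply Lemma A.2 with $(g,h)=(\hat g_t,h_t)$. Its left side equals
$$\langle\hat g_t,q-p_t\rangle+\big[\langle\hat g_t,q-p_{t+1}\rangle-\langle\hat g_{t-1},q-p_t\rangle\big].$$
The bracket telescopes, leaving two terms of absolute value at most $2H$ each. Also $\mathrm{KL}(q,p_0)/\eta\le8HL$. With $R=\max_q\sum\langle\xi_t,p_t-q\rangle$, we get, simultaneously for all $q$,
$$\sum\langle g_t,q-p_t\rangle\le8HL+4H+R+\sum\Big(\eta\|h_t\|_\infty^2-\frac{\|p_{t+1}-p_t\|_1^2}{4\eta}\Big).\tag{7}$$

We have $\eta\|h_0\|_\infty^2\le H$. For $t\ge1$, writing $\tilde p_t$ for the opponent's iterate,
$$\|h_t\|_\infty^2\le3H^2\|\tilde p_t-\tilde p_{t-1}\|_1^2+3\|\xi_t\|_\infty^2+3\|\xi_{t-1}\|_\infty^2 .$$
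Add (7) for the two players. Since $3\eta H^2\le1/(4\eta)$, the negative terms absorb all the terms $\|\tilde p_t-\tilde p_{t-1}\|_1^2$. Hence
$$\max_{x,y}\sum(x_tQy-xQy_t)\le\sum_{\text{players}}\Big(8HL+5H+R+6\eta\sum\|\xi_t\|_\infty^2\Big).\tag{8}$$
By (4), $6\eta\,\mathbb E\|\xi_t\|_\infty^2\le\frac32MH\kappa$.

To bound $R$, put $Z_{t,i}=(\langle\xi_t,p_t\rangle-\xi_t(i))/(4H)\in[-1,1]$, so that $R=4H\max_i\sum Z_{t,i}$. By (4), given $\mathcal F_t$, the variable $Z_{t,i}$ has mean at most $\kappa/2$ and second moment at most $\kappa/4$. Since $e^z\le1+z+z^2$ on $[-1,1]$, it follows that $\mathbb E[e^{Z_{t,i}}\mid\mathcal F_t]\le e^\kappa$. Jensen's inequality and the tower property give
$$\mathbb ER\le4H\log\sum_i\mathbb E\,e^{\sum_tZ_{t,i}}\le4H(L+T\kappa).$$

The right side of (8) therefore has expectation at most $34HL+11TMH\kappa$. Shifting the sum on the left to $t=1,\dots,T$ costs at most $4H$. After division by $T$, the shifted left side is
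$$\max_yx^kQy-\min_x xQ\Big(\frac1T\sum_{t=1}^Ty_t\Big)\ \ge\ \max_yx^kQy-\min_x\max_yxQy .$$
The last expression is $(\mathcal T_{x^k}V_{k-1}-\mathcal TV_{k-1})(s)$. ∎

### C.3 STAGE 2

*Proof of Lemma 3.6.* Condition on the history before the stage and write $x=x^k$. Fix a best response $y^*$ to $x$, and let $P_*$ be the state transition matrix of $(x,y^*)$. Define
$$D_t=V^x-v_t\in[0,2H]^S,\qquad g_t^s=x^sQ^s_{v_t},\qquad \xi^s_t=\nu_{t+1}(s,\cdot)-g^s_t,\qquad \delta_t=\eta\max_s\|\xi_t^s\|_\infty^2 .$$
Lemma A.2 with $(g,h)=(g^s_t,\xi^s_t)$ gives, for every policy $y$ and state $s$,
$$(\mathcal T_{x,y}v_t-\mathcal T_{x,\bar y_{t+1}}v_t)(s)\le\frac{\mathrm{KL}(y^s,\bar y^s_t)-\mathrm{KL}(y^s,\bar y^s_{t+1})}\eta+\langle\xi^s_t,\bar y^s_t-y^s\rangle+\delta_t .\tag{9}$$

First take $y=\bar y_t$. This shows $\mathcal T_{x,\bar y_{t+1}}v_t\ge v_t-\delta_t$, so Lemma A.1 gives
$$\mathcal T_{x,\bar y_{t+1}}v_t\le v_{t+1}+\gamma H\delta_t .$$
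Now take $y=y^*$. Since $\mathcal T_{x,y^*}v_t=V^x-\gamma P_*D_t$, the left side of (9) is at least $(D_{t+1}-\gamma P_*D_t)(s)-\gamma H\delta_t$.

Sum over $t=0,\dots,T-1$ and take expectations. By (4), each inner product has expectation at most $2H\kappa$, and $\mathbb E\delta_t\le|S|MH\kappa/4$. Let $z=\mathbb E\sum_{t=1}^TD_t\ge0$. Since $\mathbb E\sum_{t=0}^{T-1}D_t\le z+2H$, we obtain
$$z\le\gamma P_*z+2H+8HL+2TH\kappa+\tfrac14T|S|MH^2\kappa .$$
Taking the largest entry gives $\|z\|_\infty\le H(10HL+3T|S|MH^2\kappa)$. Finally, $\mathbb E[V^x-V_k]=z/T$ because $\hat t$ is uniform. ∎

### C.4 COMBINING THE STAGES

*Proof of Theorem 3.1 for $\zeta=0$.* By Lemma 3.7, Lemmas 3.5 and 3.6 apply. The random vectors they bound are nonnegative, so each maximum norm is at most the sum of the $|S|$ entries. For $k\ge1$, Lemma 2.1 with $(x,y,x')=(x^{k-1},y^{k-1},x^k)$ thus gives
$$\mathbb E\|V^{x^k}-V^\star\|_\infty\le\gamma\,\mathbb E\|V^{x^{k-1}}-V^\star\|_\infty+|S|H^3\Big(\frac{48L}T+14|S|MH\kappa\Big).$$
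Iterate from $\|V^{x^0}-V^\star\|_\infty\le2H$, and use $\sum_{j=0}^{K-1}\gamma^j\le\min\{K,H\}$. ∎

## D GREEDY EXPLORATION

*Proof of Theorem 3.1 for $0<\zeta\le1/2$.* Let $G_\zeta$ be the game in which each player's action is independently replaced, with probability $\zeta$, by a uniform one. Its rewards and transitions are the corresponding averages of $r$ and $P$.

On either action set, let $J$ be the symmetric stochastic matrix defined by $Ju=(1-\zeta)u+\zeta\operatorname{mean}(u)$. Then $\hat x^s=Jx^s$ and $\hat y^s=Jy^s$. In $G_\zeta$, the matrix $Q_v^s$ becomes $JQ_v^sJ$, and the value of $(x,y)$ is $V^{\hat x,\hat y}$.

Consequently, the vectors to be estimated in Lemmas 3.5 and 3.6 for $G_\zeta$ are $J$ times the vectors estimated in Lemma 3.7. Averaging entries preserves (4), so $J$ times each critic output is $\kappa$-accurate for $G_\zeta$.

A softmax step along $\eta u$ equals a softmax step along $\frac\eta{1-\zeta}Ju$, because the two vectors differ by a constant. Thus the iterates of Algorithm 1 are exactly those of the two stages in $G_\zeta$, run with $\kappa$-accurate estimates and step size $\frac\eta{1-\zeta}\in[\frac1{8H},\frac1{4H}]$. The argument of Appendix C.4 bounds the error of $x^K$ in $G_\zeta$ by (3) without its last term.

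It remains to compare the games. For any $x,y$, put $v=V^{x,y}$. Since $\|\hat x^s-x^s\|_1$ and $\|\hat y^s-y^s\|_1$ are at most $2\zeta$, contraction gives
$$\|V^{\hat x,\hat y}-v\|_\infty\le H\|\mathcal T_{\hat x,\hat y}v-\mathcal T_{x,y}v\|_\infty\le4\zeta H^2 .$$
Maximizing over $y$ and minimizing over $x$ preserve this bound. So $V^{x^K}$ and $V^\star$ each differ between the games by at most $4\zeta H^2$, which proves (3). ∎

**Remark D.1.** *For fixed $\zeta>0$, the error need not vanish as $K,T,N\to\infty$. In the one-state game with reward matrix $\operatorname{diag}(1,1/2)$, the unique optimal $x$ is $(1/3,2/3)$. The proof above shows that $x^K$ approaches the optimal policy of $G_\zeta$, which instead satisfies $\hat x=(1/3,2/3)$.*

## E SAMPLE COMPLEXITIES

*Proof of Theorems 3.2 and 3.3.* Let $\bar n\le C/\lambda_*^2$ be the largest offset. From (2) and $H\le1/\lambda_*$,
$$\kappa=\mathcal O\Big(\frac1{\lambda_*^2N}\Big)\qquad\text{and}\qquad\kappa\le\frac{24\bar n^2}{N^2}+\frac{16H}{\lambda_*N}.\tag{10}$$
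We always have $\lambda_*\ge\underline\rho\,\underline p/H$. In Theorem 3.3, $\zeta\le1/2$ and this reads $\lambda_*\ge\underline\rho\epsilon/(H^3M^2)$. Substituting the first bound of (10) into (3) gives both displayed error bounds.

For the complexities, choose
$$K=\lceil H\log(8H/\epsilon)\rceil,\qquad T=\lceil192|S|H^4L/\epsilon\rceil,$$
and take $N$ large enough that $\kappa\le\tau:=\epsilon/(56|S|^2MH^5)$. Then (3) is at most $\frac34\epsilon+8\zeta H^2$. This is below $\epsilon$ in Theorem 3.2. It is below $5\epsilon$ in Theorem 3.3, where rescaling $\epsilon$ affects only constants.

The algorithm draws at most $5(K+1)TN=\tilde{\mathcal O}(|S|H^5N/\epsilon)$ samples. By the first bound of (10), $N=\mathcal O(\lambda_*^{-2}\tau^{-1})$ suffices. The total is then $\tilde{\mathcal O}(|S|^3MH^{10}\lambda_*^{-2}\epsilon^{-2})$, which proves Theorem 3.2.

By the second bound of (10), $N=\mathcal O(\bar n\tau^{-1/2}+H\lambda_*^{-1}\tau^{-1})$ also suffices. In Theorem 3.3 this gives a total of
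$$\tilde{\mathcal O}\big(|S|^2M^{9/2}H^{27/2}\underline\rho^{-2}\epsilon^{-7/2}+|S|^3M^3H^{14}\underline\rho^{-1}\epsilon^{-3}\big),$$
which is within the stated bound. If each critic uses $n_0=2/\lambda$, then $\bar n\tau^{-1/2}\le2H\lambda_*^{-1}\tau^{-1}$, and only the second term remains. ∎
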